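# THE RATE PENALTY OF COMPRESSED SENSING WITH CONVEX QUANTIZATION CELLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fletcher, Rangan and Goyal found an additive rate penalty of $O(\log R)$ for one scheme that quantizes random measurements, modeling the quantizer by additive noise and sparsity by independent subspaces. We study the best encoder among all those that have convex quantization cells and do not know the signal subspaces. The dimension grows in proportion to the sparsity $K$, the rate $R$ then tends to infinity, and complexity is unrestricted. For Gaussian signals on one subspace or on independent random subspaces, we find the optimal distortion together with its leading constant. For Gaussian sparse signals in an orthonormal basis, we find it within a factor $e$. In all three cases the optimal penalty is $\frac12\log R+O(1)$. For worst-case signals of bounded energy and fixed-length codes, the logarithmic law fails: the minimax penalty is $2\sqrt{R_VR}+O(\log R)$ over unions of $e^{KR_V}$ subspaces with $R_V>0$, and it is of order $\sqrt R$ for sparse vectors.

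*Index Terms*— compressed sensing, quantization, converse bounds, log-concave measures, random matrices

## 1. INTRODUCTION AND OVERVIEW

Compressed sensing allows a signal to be encoded by a device that does not know the basis in which the signal is sparse. The natural question for source coding is how much rate this ignorance costs.

Suppose $x\in\mathbb R^L$ lies in one of $J\approx e^{KR_V}$ subspaces of dimension $K$, and $KR$ nats are available. An encoder that knows the subspaces attains distortion $e^{-2(R-R_V)}$. Fletcher, Rangan and Goyal [1] analyzed a random projection followed by a vector quantizer and obtained the high-rate distortion

$$\left(\tfrac Ra-1\right)e^{-2(R-a)},\qquad a=\max\{R_V,\tfrac12\}. \tag{1}$$

Their analysis treats quantization as Gaussian noise and the subspaces as independent. It concerns one encoder, so it leaves open whether the factor $R$ is necessary.

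Other work treats particular architectures. It includes lower bounds for scalar quantization [2], high-resolution and oracle analyses for random matrices [3, 4], and a rigorous justification of the Gaussian noise model for spherical codes [5]. The general lower bound surveyed in [6] is a covering argument. That argument applies equally to an encoder that knows the basis, so it cannot detect a penalty for not knowing it.

This paper proves converses for every encoder with convex cells, together with achievability results for actual quantizers. The limits are $K\to\infty$ with $L/K\to\lambda\in(1,\infty)$, followed by $R\to\infty$.

(a) The factor $R$ in (1) cannot be removed in this class. For Gaussian signals on one subspace or on independent subspaces, we find the optimal constant, which is smaller than the one in (1) (Theorems 1 and 2).

(b) For sparse signals with Gaussian coefficients, the same law holds within a factor $e$, with no independence approximation (Theorem 2).

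(c) For worst-case signals and fixed-length codes, the penalty has order $\sqrt R$ (Theorem 3).

Binning [7] and periodic quantizers [8] have disconnected cells and are outside the scope of our converses.

The main tool is the regular M-ellipsoid of Pisier [9], extended to nonsymmetric bodies by Vritsiou [10]. The use of M-ellipsoids to bound entropies is due to Bobkov and Madiman [11].

## 2. NOTATION AND PRELIMINARY CALCULATIONS

Logarithms are natural, and $H_b$ is the binary entropy. Throughout, $L/K\to\lambda\in(1,\infty)$ and $K^{-1}\log J\to R_V<\infty$.

Estimates hold for large $R$ and then for $K$ large depending on $R$. A term $o_K(1)$ vanishes as $K\to\infty$. A term $o(1)$ vanishes when $K\to\infty$ and then $R\to\infty$. Constants $c,C>0$ do not depend on $K$, $R$ or the encoder.

### 2.1. Signal Models

**Assumption 1.** *The signal is $x=UV_\theta w$. The matrices $V_1,\dots,V_J\in\mathbb R^{L\times K}$ have orthonormal columns, $U$ is a uniform orthogonal matrix, $\theta$ is uniform on $\{1,\dots,J\}$, and $w\sim\mathcal N(0,I_K)$. The family $(V_j)$, $U$, $\theta$ and $w$ are independent. Only the decoder knows $U$ and $(V_j)$.*

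The hidden rotation $U$ expresses the encoder's ignorance of the basis. We write $S$ for the range of $UV_\theta$. Two families are of particular interest.

- *Independent subspaces:* the $V_j$ are i.i.d. and uniform, as in [1].
- *Sparse signals:* the $V_j$ span the $\binom LK$ coordinate subspaces, so $R_V=\lambda H_b(1/\lambda)$.

### 2.2. The Adaptive Baseline

The *rate penalty* of a code with distortion $D$ is $R-R_V+\frac12\log D$. It is zero for the adaptive distortion $e^{-2(R-R_V)}$. Our results use the quantities

$$F(a)=\Big(1-\frac1\lambda\Big)\frac Ra\,e^{-2(R-a)},\qquad c_\lambda=\frac{\lambda-1}2\log\frac\lambda{\lambda-1}\in\big(0,\tfrac12\big),$$

and $\omega_\lambda=\frac12\lambda H_b(1/\lambda)=c_\lambda+\frac12\log\lambda$.

### 2.3. Random Matrices and Entropy

Let $Q\in\mathbb R^{L\times k}$ be uniform with orthonormal columns. Let $Q_1$ consist of its first $N\ge k$ rows, and put $p=N-k+1$. Then

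$$\mathbb E\operatorname{tr}(Q_1'Q_1)^{-1}=k\,\frac{L-k-1}{N-k-1}\qquad(N\ge k+2), \tag{2}$$

$$\mathbb E\log\det Q_1'Q_1=\log\tbinom Nk-\log\tbinom Lk+O(\log L), \tag{3}$$

$$\Pr\big(s_{\min}(Q_1)\le s\big)\le2\,(9Ls/p)^p. \tag{4}$$

The log-determinant in (3) has variance $O(\log L)$.

To see these, write $Q=G(G'G)^{-1/2}$ with $G$ standard Gaussian. The inverse Wishart mean gives (2). The determinant in (3) is a product of independent $\mathrm{Beta}(\frac{N-i+1}2,\frac{L-N}2)$ variables, $1\le i\le k$ [12], which gives its mean and variance. For (4), the first $N$ rows of $G$ satisfy $\Pr(s_{\min}(G_1)\le s)\le(e\sqrt N s/p)^p$ [13]. Also $s_{\min}(G_1)\le s_{\min}(Q_1)\|G\|$, and the event $\|G\|\le3\sqrt L$ is independent of $Q$ and has probability at least $1/2$.

For $Y\in\mathbb R^n$, put $\bar h(Y)=h(Y)-\frac n2\log2\pi e$. We repeatedly use the maximum-entropy bound

$$\bar h(Y\mid W)\le\tfrac n2\log\big(n^{-1}\mathbb E\|Y-\mathbb E[Y|W]\|^2\big). \tag{5}$$

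The letters $Z,Z',Z_1,Z_2$ denote independent standard Gaussian vectors.

## 3. QUANTIZATION WITH CONVEX CELLS

### 3.1. Encoder and Decoder Assumptions

**Assumption 2.** *The encoder maps $x$ to a message $M$ in a countable set. It may use an independent random seed shared with the decoder. For each seed, every cell $\{x:M=m\}$ is convex, and $H(M\mid\mathrm{seed})\le KR$.*

This permits any number of linear measurements followed by interval scalar quantizers or a nearest-neighbor vector quantizer. It also permits dithering, sigma-delta modulation, thresholds that depend on earlier bits, and lossless entropy coding.

Let $D_K(R)$ be the infimum of $K^{-1}\mathbb E\|x-\hat x\|^2$ over these encoders and all decoders. A statement about $D(R)$ applies to both $\liminf_KD_K(R)$ and $\limsup_KD_K(R)$.

### 3.2. An Encoder with Random Measurements

Take $N=\lfloor(1+\epsilon)K\rfloor$ and $z=\Phi x$, where $\Phi\in\mathbb R^{N\times L}$ is uniform with orthonormal rows. With probability tending to one, $z$ lies in a ball of squared radius $(1+o_K(1))N/\lambda$.

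A ball of radius $\tau>1$ in $\mathbb R^N$ can be covered by $CN^{5/2}\tau^N$ unit balls [14]. Hence $\lfloor e^{KR}\rfloor$ codewords cover our ball to within distance $\sqrt N\sigma$, where

$$\sigma^2=(1+o_K(1))\,\lambda^{-1}e^{-2R/(1+\epsilon)}.$$

Rotate the codebook uniformly at random and send the nearest codeword $y=z+g$. Write $g=\kappa z+g_\perp$ with $g_\perp\perp z$. Given $x,\Phi,\kappa$ and $\|g_\perp\|$, the direction of $g_\perp$ is uniform in $z^\perp$. This is the symmetry used in [5].

All our decoders finish by projecting onto the ball of radius $2\sqrt K$. Events of probability $o_K(1)$ then contribute $o_K(1)$ to the distortion, and we discard them.

*Known subspace.* Let $\Psi_j=\Phi UV_j$. The least-squares estimate in $S$ is
$$x^\circ=(1+\kappa)x+UV_\theta\Psi_\theta^+g_\perp .$$
We have $\kappa^2\|x\|^2\le CK\sigma^2$, and $g_\perp$ is centered with covariance at most $\frac N{N-1}\sigma^2I$. For $\epsilon=a/R$ with $a>0$ fixed, (2) bounds the distortion of $x^\circ$ by

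$$\sigma^2\big(C+(\lambda-1)/\epsilon\big)+o_K(1)=(1+o(1))F(a). \tag{6}$$

*Arbitrary subspaces.* Let $\hat x$ minimize $\|y-\Phi\hat x\|$ over any union of $J$ subspaces of dimension $K$ that contains $x$. Then $\|\Phi(\hat x-x)\|\le2\sqrt N\sigma$. Apply (4) to a $(K+1)$-dimensional space containing $x$ and each subspace, with $p=N-K$ and $s=pJ^{-1/p}/(18L)$. A union bound gives, with probability tending to one,

$$\|\hat x-x\|\le C\sqrt K\,\sigma\epsilon^{-1}e^{R_V/\epsilon}. \tag{7}$$

This also holds uniformly for deterministic $x$ with $\|x\|^2\le K$.

### 3.3. The Shape of a Cell

We use the following theorem [9, 10]. There are universal constants $\beta,C>0$ such that every convex body $\mathcal K\subset\mathbb R^L$ admits an ellipsoid $\mathcal E$ with this property: for all $\tau\ge C$, each of $\mathcal K$ and $\mathcal E$ is covered by at most $\exp(CL\tau^{-\beta})$ translates of $\tau$ times the other.

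From now on $t=C_0\log R$, where $C_0\ge20$ is a sufficiently large universal constant.

**Lemma 1.** *For every $X\in\mathbb R^L$ with a log-concave density, there is a positive definite $A$ such that*

$$I(Z;X+e^{-t}AZ)\le KR^{-20},\qquad I(X;X+e^tAZ)\le KR^{-20}. \tag{8}$$

*Proof.* Let the density be $e^{-\psi}$, translated so that $\psi$ is minimal at $0$. It is known that $\psi(0)\le h(X)\le\psi(0)+L$ [15]. Apply the covering theorem to $\mathcal K=\{\psi\le\psi(0)+L\}$ with $\tau=e^{t/2}$, and write $\mathcal E=\{Av:\|v\|\le\sqrt L\}$.

For the first bound, put $n=1+\lfloor\|Z\|/\sqrt L\rfloor$, so that $\mathbb En\le2$. The covering gives $AZ=n(b+\tau Y)$ with $Y\in\mathcal K$ and a discrete center $b$, where $H(n,b)\le C+CL\tau^{-\beta}$. Fix $(n,b)$ and put $\delta=n/\tau$. Gibbs' inequality and convexity, used as by Cover and Zhang [16], give

$$h(X+\delta Y)\le L\log(1+\delta)+\mathbb E\psi\Big(\frac{X+\delta Y}{1+\delta}\Big)\le h(X)+2L\delta .$$

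Therefore $h(X+e^{-t}AZ)-h(X)\le C+CL\tau^{-\beta}+4L/\tau$.

For the second bound, put $n=1+\lfloor(\psi(X)-\psi(0))/L\rfloor$. Again $\mathbb En\le2$, and convexity gives $X/n\in\mathcal K$. Thus $X=n(b+\tau AY)$ with $\|Y\|^2\le L$ and the same bound on $H(n,b)$. Given $(n,b)$, the mutual information is at most $\frac L2\log(1+n^2/\tau^2)\le Ln/\tau$. Taking $C_0$ large proves both bounds. ∎

Call $X$ a *cell vector* if it is a standard Gaussian vector in $\mathbb R^L$ conditioned on a convex set of positive measure. The Brascamp–Lieb inequality gives $\operatorname{Cov}X\preceq I$.

Let $E$ be an independent uniform subspace of dimension $k=K-1$. Let $X_E$ and $X_\perp$ be the projections of $X$ on $E$ and $E^\perp$. Define

$$r=-\frac{\bar h(X)}k,\qquad r_E=-\frac{\bar h(X_E\mid X_\perp,E)}k,\qquad d=\frac{\mathbb E\|X-\mathbb E[X|X_\perp,E]\|^2}k .$$

**Lemma 2.** *Fix $\mu\in[0,1)$ and let $\Gamma=(1-\mu)r+\mu(r_E+\omega_\lambda)+\frac12\log d$. Every cell vector has $\Gamma\ge0$. Uniformly over cell vectors with $d\le R^4e^{-2R}$,*

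$$\Gamma\ge\tfrac12\log\big(2e(1-\mu)(\lambda-1)R\big)-o(1).$$

*Proof.* Since $\bar h(X_\perp|E)\le0$, we have $r\ge r_E$. By (5),

$$\Gamma\ge r_E+\tfrac12\log d\ge0. \tag{9}$$

Now assume $d\le R^4e^{-2R}$, and put $\sigma_j=e^{-R+jt}$. Take $A$ from Lemma 1, and let $N_0$ count its eigenvalues that are at most $\sigma_3$. Set

$$N=\max\{N_0,\;k+\lceil K/R^2\rceil\},\qquad\epsilon=(N-k)/k .$$

In an eigenbasis of $A$ with increasing eigenvalues, split $X=(\xi,\zeta)$ with $\xi\in\mathbb R^N$. Split a uniform orthonormal basis $Q$ of $E$ into corresponding blocks $Q_1,Q_2$, and put $T=Q_2Q_1^+$.

Let $s_1\le\dots\le s_k$ and $u_1,\dots,u_k$ be the singular values and left singular vectors of $Q_1$. Then $\|T\|_F^2\le\sum_is_i^{-2}$. By invariance, the frame $(u_i)$ can be taken uniform and independent of $(s_i)$. Put $\xi_i=\langle u_i,\xi\rangle$, and let $\xi_0$ be the component of $\xi$ orthogonal to the frame. All entropies and estimates below are conditional on $Q$ and the frame.

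The observations $X_\perp$ and $(\xi_0,\zeta-T\xi)$ are equivalent, since both are linear maps of $X$ with kernel $E$. Given $X_\perp$, the vector $\xi_{1:k}$ is an affine image of $X_E$ with singular values $s_i$. By (3),

$$\ell:=-\bar h(\xi_{1:k}\mid X_\perp)/k\le r_E+\omega_\lambda+o(1). \tag{10}$$

*Step 1: the coordinates $\zeta$ reveal little.* Let $W=(\xi+\sigma_1Z_1,\ \zeta+\sigma_2Z_2)$ and $\Omega=(\xi_0,W)$. For fixed $Q$,

$$\begin{aligned}I(\xi;X_\perp\mid\Omega)&=h(\sigma_2Z_2-\sigma_1TZ_1\mid\Omega)-h(\sigma_2Z_2\mid\xi,\zeta+\sigma_2Z_2)\\&\le\tfrac12e^{-2t}\|T\|_F^2+\big[h(\xi,\zeta+\sigma_2Z_2)-h(X)\big].\end{aligned}$$

On the coordinates of $\zeta$ we have $e^{-t}A\succeq\sigma_2I$, so (8) bounds the bracket by $KR^{-20}$. Thus

$$I(\xi;X_\perp\mid\Omega)\le\Delta:=2KR^{-20}\quad\text{whenever }s_1\ge R^{-3}. \tag{11}$$

*Step 2: the distortion.* Put $h_0=\bar h(\xi_{1:k}\mid\Omega)/k$. The Gaussian channel bound gives $I(X;W\mid X_\perp)\le kd/(2\sigma_1^2)$. Hence

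$$h_0\ge\bar h(\xi_{1:k}\mid X_\perp,W)/k\ge-\ell-o(1).$$

The frame is exchangeable, and $\Omega$ depends on it only through its span. Han's inequality [17] therefore gives $\bar h(\xi_{1:m}\mid\Omega)\ge mh_0$ for every $m\le k$. This remains true for each fixed value of $(s_i)$, because the frame is independent of $(s_i)$.

Fix $(s_i)$ with $s_1\ge R^{-3}$, and let $d_i$ be the conditional minimum mean-square error of $\xi_i$ given $X_\perp$. By (11), $\bar h(\xi_{1:m}\mid X_\perp)\ge mh_0-\Delta$. By (5),

$$\sum_{i\le m}d_i\ge me^{2h_0-2\Delta/m}\ge e^{2h_0}(m-2\Delta).$$

Summation by parts gives

$$\sum_is_i^{-2}d_i\ge e^{2h_0}\Big(\sum_is_i^{-2}-2\Delta R^6\Big).$$

The left side is the conditional mean-square error of $X$. By (4), the event $s_1<R^{-3}$ contributes $o_K(1)$ to $\mathbb E\sum_is_i^{-2}$. Averaging and using (2), whose right side is at least $k$, we obtain

$$\tfrac12\log d\ge-\ell+\tfrac12\log\frac{\lambda-1}\epsilon-o(1). \tag{12}$$

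If $N>N_0$, then $\epsilon\le2R^{-2}$. In that case (9), (10) and (12) give $\Gamma\ge\log R-C$, which suffices.

*Step 3: the rate when $N=N_0$.* Now $e^tA\preceq\sigma_4I$ on the coordinates of $\xi$. By (8), $W'=\xi+\sigma_4Z_1$ satisfies $I(X;W')\le KR^{-20}$. Conditioning on $W'$ gives

$$\bar h(\xi_0,\zeta-T\xi)\le KR^{-20}+(N-k)\log\sigma_4+\bar h(\zeta+\sigma_4TZ_1).$$

Since $\operatorname{Cov}\zeta\preceq I$, the last term is at most $\frac12\sigma_4^2\mathbb E\|T\|_F^2\le CKR^2\sigma_4^2$. The change of variables from $X$ to $(\xi_0,\zeta-T\xi,\xi_{1:k})$ preserves volume, so $\bar h(X)=\bar h(\xi_0,\zeta-T\xi)-k\ell$. Therefore

$$r\ge\ell+\epsilon(R-4t)-o(1).$$

Together with (10) and (12), this yields

$$\Gamma\ge(1-\mu)\epsilon(R-4t)+\tfrac12\log\frac{\lambda-1}\epsilon-o(1).$$

Minimizing over $\epsilon>0$ completes the proof. ∎

## 4. ANALYSIS FOR ONE SUBSPACE

**Theorem 1.** *Under Assumptions 1 and 2 with $J=1$,*

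$$D(R)=(1+o(1))\,2e\,(1-1/\lambda)\,R\,e^{-2R}.$$

*The lower bound holds for every $J$ and every family $(V_j)$.*

*Proof.* Achievability is (6) with $a=\frac12$.

For the converse, consider a code with distortion $D\le R^2e^{-2R}$, since otherwise there is nothing to prove. All entropies are conditional on the seed. Given $U$, the family and $\theta$, the signal is standard Gaussian on $S$. Hence a decoder that is told only $M$, $S$ and the seed can attain distortion at most $D$.

Take independent $X\sim\mathcal N(0,I_L)$, $B\sim\mathrm{Beta}(\frac K2,\frac{L-K}2)$ and a uniform subspace $E$ of dimension $k=K-1$. The pair $(x,S)$ can be realized as

$$x=\sqrt B\,X,\qquad S=\operatorname{span}(X,E).$$

Indeed, $x$ is then isotropic with $\|x\|^2\sim\chi_K^2$, and $S$ is uniform among the $K$-dimensional subspaces containing $x$.

Given $B$, $M$ and the seed, $X$ is a cell vector. Thus $r,r_E,d$ become random variables. Since $(E,X_\perp)$ determines $S$,

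$$k\,\mathbb Er=H(M\mid B)\le KR,\qquad k\,\mathbb E[Bd]\le KD.$$

We have $B\to1/\lambda$ in probability and $\mathbb E\log B\to-\log\lambda$. Jensen's inequality gives $\mathbb E\log d\le\log(\lambda D)+o_K(1)$. Markov's inequality gives $\Pr(d>R^4e^{-2R})\le CR^{-2}$. Averaging Lemma 2, we get

$$(1-\mu)R+\mu(\mathbb Er_E+\omega_\lambda)+\tfrac12\log(\lambda D)\ge\tfrac12\log\big(2e(1-\mu)(\lambda-1)R\big)-o(1). \tag{13}$$

The choice $\mu=0$ proves the theorem. ∎

Two comparisons with [1] follow.

- The "rotational loss" identified there for one scheme is unavoidable for every encoder with convex cells.
- The high-rate formula $2eRe^{-2R}$ of [1] is the large-$\lambda$ limit of the optimum.

## 5. ANALYSIS FOR GENERAL J WITH GAUSSIAN COEFFICIENTS

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $a_0=\max\{R_V-c_\lambda,\frac12\}$ and $a_1=\max\{R_V,\frac12\}$.*

*(a) For independent subspaces, $D(R)=(1+o(1))F(a_0)$.*

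*(b) For sparse signals, $(1-o(1))F(a_0)\le D(R)\le(1+o(1))F(a_1)$.*

### 5.1. The Converse

Again assume $D\le R^2e^{-2R}$. Let $\mathcal U$ collect $U$, the family and the seed. We first show that

$$H(\theta\mid M,\mathcal U)=K\,o(1). \tag{14}$$

For independent subspaces, (4) with $k=1$ and a union bound give a constant $c>0$ such that, with probability tending to one, every wrong subspace is farther than $2c\sqrt K$ from $x$. The subspace nearest to $\hat x$ is then wrong with probability at most $D/c^2+o_K(1)$. Fano's inequality gives (14).

For sparse signals, suppose $D\le\eta^4$ with $\eta\le1/6$. Declare a coordinate active when its estimate exceeds $\eta$ in magnitude. The expected number of mistakes is at most $K\Pr(|w_1|\le2\eta)+KD/\eta^2\le3\eta K$. Hence

$$H(\theta\mid M,\mathcal U)\le LH_b(3\eta), \tag{15}$$

and (14) follows.

In both models we therefore have

$$KR\ge I(\theta;M\mid\mathcal U)+H(M\mid S)\ge K(R_V-o(1))+H(M\mid S). \tag{16}$$

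To bound the last term, use the coupling of Section 4. Let $Y=x+\sqrt\nu P_SZ$, where $P_S$ projects onto $S$ and $\nu=e^{-R}$. By (5),

$$I(M;Y\mid S)\ge\frac K2\log\frac{1+\nu}{D+\nu}.$$

Given $(E,X_\perp,B,Y)$, the vector $X_E$ is Gaussian with variance $\nu/(B+\nu)$ per coordinate, and $M$ is a function of $X_E$. Thus

$$H(M\mid S,Y)\ge I(M;X_E\mid E,X_\perp,B,Y)\ge\frac k2\,\mathbb E\log\frac\nu{B+\nu}+k\,\mathbb Er_E .$$

Adding the two bounds gives $H(M\mid S)\ge K(\mathbb Er_E+\frac12\log\lambda-o(1))$. By (16),

$$\mathbb Er_E+\omega_\lambda\le R-(R_V-c_\lambda)+o(1).$$

Substituting this in (13) with $\mu=1-1/(2a_0)$ gives $D\ge(1-o(1))F(a_0)$.

### 5.2. Detection of an Independent Subspace

Use the encoder of Section 3.2 with $\epsilon=a/R$ and $a>a_0$. Let $p_j$ be the density of $\mathcal N(0,\Sigma_j)$, where $\Sigma_j=\Psi_j\Psi_j'+\sigma^2I$. The decoder maximizes $p_j(y)$ and applies least squares in the selected subspace.

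With probability tending to one, $s_{\min}(\Psi_\theta)\ge c\epsilon$ by (4), and $\|y-\Phi x^\circ\|^2\le2(N-K)\sigma^2$ by concentration on the sphere. The first bound also gives $\|x^\circ\|^2=K(1+o(1))$. Hence

$$y'\Sigma_\theta^{-1}y=\min_v\big\{\|v\|^2+\sigma^{-2}\|y-\Psi_\theta v\|^2\big\}\le K(1+o(1)).$$

By (3) and the accompanying variance bound, with probability tending to one,

$$\log\det\Sigma_\theta\le(N-K)\log\sigma^2+\log\det\Psi_\theta'\Psi_\theta+CK\sigma^2/\epsilon^2=-2K(a+\omega_\lambda-o(1)).$$

Therefore $\log p_\theta(y)\ge K\big(a+\omega_\lambda-\frac12\log2\pi e-o(1)\big)$.

For $j\ne\theta$, the matrix $UV_j$ is independent of $(\Phi,y)$. Averaging $p_j$ over it gives a radial, radially nonincreasing density. Its value at $y$ is at most the reciprocal volume of the ball of radius $\|y\|$. Since $\|y\|^2=(1+o(1))N/\lambda$, this reciprocal is

$$\exp\big\{K\big(\tfrac12\log\lambda-\tfrac12\log2\pi e+o(1)\big)\big\}.$$

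Markov's inequality and a union bound show that misdetection has probability at most $e^{K(R_V-c_\lambda-a+o(1))}+o_K(1)$. This tends to zero with $K$, so (6) applies. Letting $a\downarrow a_0$ proves (a).

### 5.3. Distortion for Sparse Signals

Take $\epsilon=a/R$ with $a>a_1$, and use the decoder of (7). With probability tending to one, $\|\hat x-x\|\le\eta\sqrt K$ for some deterministic $\eta\le e^{-cR}$, and at most $\sqrt\eta K$ entries of $w$ have magnitude below $\sqrt\eta$.

The selected support then misses at most $q=\lceil2\sqrt\eta K\rceil$ true coordinates. Thus $\hat x$ lies in a space $S'$ obtained by adding $q$ coordinates to $S$. There are at most $\binom Lq\le e^{K\eta^{1/3}}$ such spaces.

Let $g'$ be the projection of $g_\perp$ on $\Phi S'\cap(\Phi S)^\perp$, a $q$-dimensional subspace of $z^\perp$. Since $\eta^{1/3}/\epsilon\to0$, the bound (4) and concentration on the sphere show that, with probability tending to one, every such $S'$ satisfies

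$$s_{\min}(\Phi|_{S'})\ge c\epsilon,\qquad\|g'\|^2\le CK\sigma^2\eta^{1/3}.$$

The projection of $y$ on $\Phi S'$ is $\Phi x^\circ+g'$. Because $\hat x\in S'$ fits $y$ at least as well as $x^\circ$ does, $\|\Phi(\hat x-x^\circ)\|\le2\|g'\|$. Hence

$$\|\hat x-x^\circ\|^2\le CK\sigma^2\eta^{1/3}/\epsilon^2=K\sigma^2o(1).$$

Apply (6) and let $a\downarrow a_1$. This completes the proof of Theorem 2. ∎

- For $R_V\ge1$, the optimum in (a) is asymptotically $(1-1/\lambda)^\lambda R_V/(R_V-c_\lambda)$ times (1). Part of this gain comes from the decoder. Unlike the maximum-energy rule of [1], it penalizes subspaces that fit $y$ only with large coefficients.
- The bounds in (b) differ by a factor at most $e^{2c_\lambda}<e$, and they agree when $R_V\le\frac12$. We do not determine the sparse constant for larger $R_V$.

## 6. ANALYSIS FOR WORST-CASE SIGNALS

We now drop Assumption 1. The encoder may still use a seed, and it has at most $e^{KR}$ cells, all convex. Without seeing the seed, an adversary chooses $J$ subspaces of dimension $K$ and a signal in their union with $\|x\|^2\le K$. The subspaces are revealed only to the decoder.

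Let $D_{\rm union}(R)$ be the minimax distortion, averaged over the seed. Define $D_{\rm sparse}(R)$ in the same way, with the adversary restricted to the coordinate subspaces of an orthonormal basis of its choice. An adaptive encoder still attains $e^{-2(R-R_V)}$ by covering a ball in each subspace.

**Theorem 3.** *(a) For $R_V>0$,*

$$\log D_{\rm union}(R)=-2R+4\sqrt{R_VR}+O(\log R).$$

*(b) With $R_V=\lambda H_b(1/\lambda)$, the same expression is an upper bound for $\log D_{\rm sparse}(R)$, and*

$$\log D_{\rm sparse}(R)\ge-2R+(2\sqrt2-o(1))\sqrt{R_VR}.$$

Both upper bounds follow from (7) with $\epsilon=\sqrt{R_V/R}$. It remains to prove the lower bounds.

### 6.1. Information Below a Given Scale

Let $X\sim\mathcal N(0,I_L)$ and $x=X/\sqrt{2\lambda}$. The energy constraint holds with probability tending to one. We may assume $\|\hat x\|^2\le K$. Then the average distortion for any random family containing $x$ is at most the worst-case distortion plus $o_K(1)$.

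Fix the seed. Call a cell *typical* if it has probability at least $e^{-KR}/4$ and $\mathbb E[\|X\|^2\mid\text{cell}]\le4L$. Typical cells have total probability at least $1/2$.

Condition on a typical cell, so that $-\bar h(X)\le KR+L$. Let $\alpha_1\le\dots\le\alpha_L$ be the eigenvalues of its matrix $A$. Apply the second bound in (8) to the coordinates with $\alpha_i\le1$, and $\operatorname{Cov}X\preceq I$ to the others. This gives $\bar h(X)\le\sum_{\alpha_i\le1}\log(e^t\alpha_i)+KR^{-20}$, so

$$\sum_i\log^+(1/\alpha_i)\le K(R+C\log R). \tag{17}$$

Let $\varphi=e^{-R+u}$ with $0\le u\le2\sqrt{R_VR}$, and set

$$k'=K-\lceil K/R\rceil,\qquad n=\#\{i>k':\alpha_i\le\varphi e^{2t}\},\qquad v=\log^+\frac{\varphi e^{2t}}{\alpha_{k'+1}}.$$

If $n>0$, then (17) gives $k'(R'+v)+nR'\le K(R+C\log R)$, where $R'=R-u-2t$. Hence $k'(v+1)+nR'\le K(u+C\log R)$. By the arithmetic–geometric mean inequality, there is a constant $C_1$ such that

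$$n(v+1)+3KR^{-20}\le K\Lambda_0,\qquad\Lambda_0:=\frac{(u+C_1\log R)^2}{4R}. \tag{18}$$

This also holds when $n=0$. Put $\Sigma=e^{-2t}A^2$. Its eigenvalues of index greater than $k'$ are all at least $\varphi^2e^{2t-2v}$, and all but $n$ of them are at least $\varphi^2e^{2t}$.

Fix a subspace $E$, and let $Y=P(X+\varphi Z)$, where $P$ is either the identity or the projection on $E^\perp$. Without conditioning on the cell, $X_\perp$ given $Y$ has the law

$$\pi_Y=\mathcal N\Big(\frac{Y_\perp}{1+\varphi^2},\frac{\varphi^2}{1+\varphi^2}I\Big)\quad\text{on }E^\perp .$$

Let $\Lambda$ be the expected relative entropy, with respect to $\pi_Y$, of the law of $X_\perp$ given $Y$ and the cell. Within the cell, direct calculation gives

$$\mathbb E[-\log\pi_Y(X_\perp)]\le h(\varphi Z_\perp)+2L\varphi^2,\qquad h(X_\perp\mid Y)=h(\varphi Z_\perp)-I(Z_\perp;Y).$$

Thus $\Lambda\le I(Z_\perp;Y)+2L\varphi^2$. With $G=e^{-t}AZ'$, data processing gives

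$$h(Y)\le h(Y+PG)\le I\big(Z_\perp;P(G+\varphi Z)\big)+h(Y\mid Z_\perp)+I(G;X+G).$$

By (8), we conclude that

$$\Lambda\le I\big(Z_\perp;P(G+\varphi Z)\big)+2KR^{-20}. \tag{19}$$

### 6.2. Unions of Subspaces

Let $E$ be independent and uniform of dimension $K-1$, and let $P$ project on $E^\perp$. Choose $\theta$ uniformly and put $X^{(\theta)}=X_\perp$. Draw the remaining $X^{(j)}$ independently from $\pi_Y$. The adversary uses the subspaces $\operatorname{span}(E,X^{(j)})$.

Fix a typical cell. By (4), with probability tending to one over $E$, every unit vector of $E^\perp$ has a component of length at least $R^{-2}$ orthogonal to the first $k'$ eigenvectors of $A$.

For such $E$, the compression $\Sigma_\perp$ of $\Sigma$ to $E^\perp$ has all eigenvalues at least $\varphi^2e^{-2v}$. By the min-max principle, all but $n$ of them are at least $\varphi^2R^{36}$. The information in (19) is therefore

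$$\tfrac12\log\det(I+\varphi^2\Sigma_\perp^{-1})\le n(v+1)+LR^{-36}.$$

By (18), $\Lambda\le K\Lambda_0$.

Compare the law of the candidates given $\theta$ with the law under which all of them are drawn from $\pi_Y$. Given the cell and $E$, this shows that

$$I(\theta;Y,X^{(1)},\dots,X^{(J)})\le\Lambda .$$

Choose $u=2\sqrt{R_VR}-(C_1+1)\log R$, so that $\Lambda_0\le R_V-R^{-1/2}$. By Fano's inequality, every estimate of $\theta$ has overall error probability at least $cR^{-1/2}$.

Unconditionally, each difference $X^{(j)}-X^{(\theta)}$ with $j\ne\theta$ is Gaussian on $E^\perp$ with variance $2\varphi^2/(1+\varphi^2)$. A chi-square bound shows that all these differences have length at least $2c'\varphi\sqrt K$ with probability tending to one, for a constant $c'>0$. An estimate of $X$ with error below $c'\varphi\sqrt K$ would then identify $\theta$. Hence $D_{\rm union}\ge cR^{-1/2}\varphi^2$, which proves (a).

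### 6.3. Sparse Vectors

Now let $E$ be independent and uniform of dimension $k=K-2$, and let $Y=X+\varphi Z$. Let $S'$ be the projection of $\operatorname{span}(X,E)$ on $Y^\perp$. Choose a uniform $(K-1)$-subset $\theta$ of $\{2,\dots,L\}$.

Build an orthonormal basis $U$ as follows. Its first vector is $Y/\|Y\|$. The vectors indexed by $\theta$ form a uniform basis of $S'$, and the others form a uniform basis of the remaining complement. Then $X$ is $K$-sparse in $U$. Its coefficients on $\theta$ are asymptotically normal with variance $\lambda\varphi^2/(1+\varphi^2)>\varphi^2$.

Unconditionally, $S'$ is uniform in $Y^\perp$ given $Y$, so $(Y,U)$ is independent of $\theta$. Conditioning on a cell affects the construction only through the law of $(Y,S')$, and $S'$ is a function of $(Y,E,X_\perp)$. Data processing for relative entropy gives $I(\theta;Y,U\mid\text{cell})\le\mathbb E\Lambda$, where the expectation is over $E$.

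Let $Q$ be an orthonormal basis of $E$, written in the eigenbasis of $\Sigma$, and let $Q_1$ be its first $k$ rows. Put $\Xi=I+\varphi^2\Sigma^{-1}$. The information in (19) is

$$\tfrac12\log\det\Xi-\tfrac12\log\det Q'\Xi Q\le\tfrac12\sum_{i>k}\log\Xi_{ii}-\tfrac12\log\det Q_1'Q_1 .$$

The inequality follows by keeping only the first $k$ rows of $Q$. By (3) and (18), a typical cell has $\mathbb E\Lambda\le K(\Lambda_0+\omega_\lambda+o_K(1))$.

Here $H(\theta)=K(2\omega_\lambda+o_K(1))$. Fix $0<\gamma<\omega_\lambda$ and take $u=2\sqrt{(\omega_\lambda-\gamma)R}$. Averaging over cells gives

$$H(\theta\mid M,U,\mathrm{seed})\ge\gamma K/3 .$$

Suppose $X$ could be estimated with mean-square error at most $\eta^4\varphi^2K$. The thresholding argument for (15), applied to coordinates $2,\dots,L$ of $U'X/\varphi$, would bound this entropy by $LH_b(3\eta)$. That is impossible for small $\eta=\eta(\gamma)$. Hence $D_{\rm sparse}\ge c(\gamma)\varphi^2$. Since $\omega_\lambda=R_V/2$, letting $\gamma\downarrow0$ proves (b). ∎

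For sparse vectors, the optimal penalty with convex cells is thus $\frac12\log R+O(1)$ when the coefficients are Gaussian. In the worst case it lies between $(\sqrt2-o(1))\sqrt{R_VR}$ and $(2+o(1))\sqrt{R_VR}$, and the exact coefficient remains open.
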